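# A Short Proof of the Discrete-time Blended Dynamics Theorem via One Contraction Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete-time blended dynamics theorem of Kim, Lee, Lee, and Shim says that heterogeneous agents that couple sufficiently many times between local updates approximately follow scaled copies of one averaged system. It assumes a strongly connected network, a weight matrix with positive diagonal and unit spectral radius, contractive averaged dynamics, and node dynamics that are globally Lipschitz and bounded at the origin, uniformly in time. We give a short proof of the full theorem under its original assumptions. When the state is sampled just after each local update, the network is a small perturbation of a contraction in an explicit norm. One inequality then gives both boundedness and tracking, and one error bound covers integer and fractional times. The weight matrix need not be diagonalizable or invertible.

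## 1 Introduction

Many distributed algorithms alternate between local computation and communication. Their agents may run different, even unstable, dynamics, so it is useful to have one small system that predicts the behavior of the network. In continuous time, the *blended dynamics* plays this role: if the average of the agents' vector fields is contractive, strongly coupled agents approximately follow it (Kim et al., 2016; Lee and Shim, 2020).

Kim et al. (2022) gave the discrete-time counterpart. Following an idea of Wang et al. (2019), they replaced the large coupling gain by repeated coupling steps. Their proof has four stages:

1. Change coordinates to separate the weighted average from the disagreement.
2. Bound the blended trajectory by a comparison argument.
3. Estimate a Lyapunov function, with its cross terms, for the two coupled components.
4. Recover the fractional times by running the disagreement dynamics backward.

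All our comparisons refer to the October 2022 arXiv version, which contains the only proof known to us. Heo et al. (2026) use the same change of coordinates for a different algorithm, in which node and coupling updates are simultaneous.

In this paper, we sample the network *just after the node update*. If the coupling were exact, each sample would depend on the previous one only through its weighted average. Two short inequalities then show that this ideal update is a contraction on the whole state space. The actual update is a small perturbation of it, and using this fact twice replaces the first three stages. The fourth disappears because every fractional time lies forward of a sample. The resulting bound decays geometrically in the number of completed coupling steps, and it implies both assertions of the theorem.

The tools are classical. Robustness of contractions to perturbations, and the weighting of norms for cascades, belong to contraction theory (Lohmiller and Slotine, 1998). Our norm is a relative of the Lyapunov function of Kim et al. (2022). Fullmer and Morse (2018) study averaging followed by local maps in a mixed norm, when every local map is a paracontraction. For gradient methods, Berahas et al. (2019) bound the iterates and then the error of repeated consensus, and Larsson and Michelusi (2025) use contractions with perturbations that grow with the state. Our contribution is the choice of sample and norm that reduces the blended dynamics theorem to such an argument.

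### 1.1 Notation and useful facts

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. Bold letters denote Kronecker products with $I_n$, so that $\mathbf A=A\otimes I_n$ and $\|\mathbf A\|=\|A\|$. The agents are the nodes $\mathcal N=\{1,\dots,N\}$ of a directed graph $\mathcal G$, and $\mathcal N_i$ is the set of in-neighbors of node $i$. We take $N\ge2$; see Remark 1 for $N=1$.

The only result we quote is a textbook one (Horn and Johnson, 1985, Sections 8.4–8.5).

**Lemma 1 (Perron–Frobenius).** *Let $W\in\mathbb R^{N\times N}$ be nonnegative and irreducible, with positive diagonal and spectral radius $1$. Its eigenvalues can be ordered as $1=\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_N|$, and there are positive vectors $p,q$ with $Wp=p$, $q^\top W=q^\top$, and $q^\top p=1$. For each $r\in(|\lambda_2|,1)$, there is a constant $c$ such that*
$$
\|W^m-pq^\top\|\le c\,r^m,\qquad m=0,1,2,\dots \tag{1}
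$$

We also use the following consequence of summing a geometric series. For nonnegative sequences and $0\le\mu<1$,
$$
a_t\le\mu a_{t-1}+b_t\ \text{ for all } t\ge1
\quad\Longrightarrow\quad
\limsup_{t\to\infty}a_t\le\frac{\limsup_{t\to\infty}b_t}{1-\mu}. \tag{2}
$$

## 2 Discrete-time Blended Dynamics Theorem

The model and the four assumptions are those of Kim et al. (2022). For a positive integer $K$, put $t_k=t+k/K$, so that $t_0=t$ and $t_K=t+1$. Agent $i$ has state $x_i\in\mathbb R^n$ and runs
$$
x_i[t_{k+1}]=
\begin{cases}
f_i(t,x_i[t]), & k=0,\\[2pt]
\sum_{j=1}^N w_{ij}\,x_j[t_k], & k=1,\dots,K-1.
\end{cases} \tag{3}
$$
Each $f_i(t,\cdot)$ is continuously differentiable. The weight $w_{ij}$ is positive for $j\in\mathcal N_i\cup\{i\}$ and zero otherwise.

**Assumption 1.** The matrix $W=[w_{ij}]$ has spectral radius $1$.

**Assumption 2.** Every node of $\mathcal G$ can be reached from every other node.

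Lemma 1 therefore applies to $W$. We fix $p,q,r,c$ as given there. The blended dynamics is
$$
s[t+1]=f_s(t,s[t]):=\sum_{i=1}^Nq_if_i(t,p_is[t]). \tag{4}
$$

**Assumption 3.** For some symmetric positive definite $H$ and some $\gamma\in(0,1)$, the Jacobian $J=\partial f_s/\partial s$ satisfies $J^\top H^2J\le\gamma H^2$ at every $(t,s)$.

**Assumption 4.** There are $L\ge0$ and a continuous nondecreasing function $M$ such that, for all $i,t,x,x'$,
$$
\|f_i(t,x)\|\le M(\|x\|),\qquad \|f_i(t,x)-f_i(t,x')\|\le L\|x-x'\|.
$$

**Theorem 1.** *Let Assumptions 1–4 hold. For every $\epsilon>0$, there is $K^{\min}$ such that, whenever $K>K^{\min}$, all solutions of (3) and (4) satisfy, for every $i\in\mathcal N$,*
$$
\limsup_{t\to\infty}\|x_i[t]-p_is[t]\|\le\epsilon \tag{5}
$$
*and, for $k=1,\dots,K-1$,*
$$
\limsup_{t\to\infty}\|x_i[t_k]-p_is[t+1]\|\le\frac\epsilon2\Big(1+\frac1{|\lambda_N|^{K-k}}\Big). \tag{6}
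$$
*More precisely, for each $r\in(|\lambda_2|,1)$, there are constants $K_0$ and $D$ such that, for all $K\ge K_0$, all solutions, and all $i$,*
$$
\limsup_{t\to\infty}\|x_i[t_k]-p_is[t+1]\|\le D\,r^{k-1},\qquad k=1,\dots,K. \tag{7}
$$

Assertions (5) and (6) are the original theorem. For fixed $k$ and $\epsilon$, the bound in (6) diverges as $K\to\infty$, whereas the bound in (7) does not depend on $K$.

**Remark 1.** If $\lambda_N=0$, the right side of (6) is read as $+\infty$, and (7) still gives a finite bound. If $N=1$, then (1) holds with $c=0$ and any $r\in(0,1)$. The proof then gives $D=0$, so (5) and (6) hold as well.

We now set up the proof, which is completed in the Appendix. Stack the states into $\bar x\in\mathbb R^{nN}$ and the values $f_i(t,x_i)$ into $F(t,\bar x)$. By Assumption 4, $F(t,\cdot)$ is $L$-Lipschitz and $\|F(t,0)\|\le\sqrt N M(0)$. Put $\mathbf P=\mathbf p\mathbf q^\top$ and define
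$$
z[t]:=F(t,\bar x[t]),\qquad y[t]:=F(t,\mathbf ps[t]).
$$
Thus $z[t]=\bar x[t_1]$ is the state just after the node update, and $y[t]$ is its blended counterpart. From (3) and (4),
$$
\bar x[t_k]=\mathbf W^{k-1}z[t]\quad(1\le k\le K),\qquad \mathbf ps[t+1]=\mathbf Py[t]. \tag{8}
$$
Consequently, for $t\ge1$,
$$
z[t]=F(t,\mathbf W^{K-1}z[t-1]),\qquad y[t]=F(t,\mathbf Py[t-1]). \tag{9}
$$

These two recursions differ only in the matrices $\mathbf W^{K-1}$ and $\mathbf P$, which are close by (1). Their solutions should therefore stay close if
$$
G_t(z):=F(t,\mathbf Pz)
$$
is a contraction. Now $G_t(z)$ depends only on $\mathbf q^\top z$, and this quantity is contracted because $\mathbf q^\top G_t(z)=f_s(t,\mathbf q^\top z)$. So it suffices to give $\mathbf q^\top z$ enough weight in the norm. Set
$$
\theta:=\sqrt\gamma,\qquad \beta:=\frac{L\|p\|\|H^{-1}\|}{\theta},\qquad
\|z\|_*:=\max\big\{\|z\|,\ \beta\|H\mathbf q^\top z\|\big\}.
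$$
This is a norm, and $\|z\|\le\|z\|_*\le\alpha\|z\|$ with $\alpha:=\max\{1,\beta\|H\|\|q\|\}$.

**Lemma 2.** *Under Assumptions 1–4, $\|G_t(z)-G_t(v)\|_*\le\theta\|z-v\|_*$ for all $t$, $z$, and $v$.*

The same estimates give the transient result of Kim et al. (2022, Corollary 1).

**Corollary 1.** *Let Assumptions 1–4 hold, let $\epsilon>0$, and let $C\subset\mathbb R^n$ be compact. There is $K^{\min}$ with the following property. If $K>K^{\min}$, all $x_i[0]$ lie in $C$, and $s[1]=\sum_iq_if_i(0,x_i[0])$, then (5) and (6) hold at every $t\ge1$, with the $\limsup$ removed.*

## 3 The Error Bound with Examples

### 3.1 Network Size Estimation with Symmetric Coupling

The constants in Appendix B give an explicit number of coupling steps. Consider the estimator of Kim et al. (2022), where $n=1$, $W$ is symmetric and stochastic, $f_1=1$, and $f_i(t,x)=x+1$ for $i\ge2$. With $p_i=1$ and $q_i=1/N$, we have $f_s(t,s)=(1-1/N)s+1$, so $s[t]\to N$.

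Here we may take $H=L=M(0)=c=1$ and $\theta=1-1/N$. Then $\|\mathbf P\|=1$, $\alpha=1/\theta\le2$, and
$$
D\le4N^{3/2}(1+2N)\le10N^{5/2}.
$$
If $20N^{5/2}r^{K-1}<1$, the condition $\delta\le(1-\theta)/2$ of Appendix B holds and $Dr^{K-1}<1/2$. Hence every $x_i[t]$ rounds to $N$ for all large $t$.

### 3.2 Constant Node Dynamics with Non-diagonalizable Coupling

In general, (7) fails for $r=|\lambda_2|$. Let
$$
W=\frac1{12}\begin{bmatrix}9&3&0\\1&7&4\\2&2&8\end{bmatrix},\qquad
u=\begin{bmatrix}1\\1\\-2\end{bmatrix},\qquad
w=\begin{bmatrix}1\\-1\\0\end{bmatrix}.
$$
This matrix is doubly stochastic and irreducible, with $Wu=(u+w)/2$ and $Ww=w/2$. Thus $\lambda_2=\lambda_3=1/2$ and $W^mu=2^{-m}(u+mw)$. For $f_i\equiv u_i$, all four assumptions hold, and
$$
s[t]=0,\qquad x_1[t]=K|\lambda_2|^{K-1},\qquad t\ge1.
$$

The proof of Kim et al. (2022) bounds the $(K-1)$-th power of the disagreement block of $W$ by $|\lambda_2|^{K-1}$ in norm. The example shows that this step needs adjusting for non-diagonalizable $W$. Their theorem is unaffected, and our proof covers this case through (1).

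## 4 Conclusion

Sampled after its node update, a network satisfying Assumptions 1–4 is a perturbed contraction. This observation proves the discrete-time blended dynamics theorem and its transient version, with a single geometric bound for all coupling steps.

## Appendix A. Proof of Lemma 2

Put $a=\mathbf q^\top z$ and $b=\mathbf q^\top v$. Assumption 3 says that $\|HJ(t,s)h\|\le\theta\|Hh\|$ for all $t,s,h$. Integrating along the segment from $b$ to $a$ gives
$$
\beta\|H\mathbf q^\top(G_t(z)-G_t(v))\|=\beta\|H(f_s(t,a)-f_s(t,b))\|\le\theta\beta\|H(a-b)\|.
$$
The Lipschitz bound on $F$ and the choice of $\beta$ give
$$
\|G_t(z)-G_t(v)\|\le L\|p\|\|a-b\|\le\theta\beta\|H(a-b)\|.
$$
The common right side is at most $\theta\|z-v\|_*$. ∎

## Appendix B. Proof of Theorem 1

Put
$$
\delta:=\alpha Lc\,r^{K-1},\qquad B:=\frac{2\alpha\sqrt NM(0)}{1-\theta}.
$$
Choose $K_0$ so that $\delta\le(1-\theta)/2$ for all $K\ge K_0$, and let $K\ge K_0$. By (9) and (1),
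$$
\|z[t]-G_t(z[t-1])\|_*\le\alpha L\|(\mathbf W^{K-1}-\mathbf P)z[t-1]\|\le\delta\|z[t-1]\|_*.
$$
Lemma 2 therefore gives, for every $v$,
$$
\|z[t]-G_t(v)\|_*\le\theta\|z[t-1]-v\|_*+\delta\|z[t-1]\|_*.
$$
Take first $v=0$, for which $\|G_t(0)\|_*\le\alpha\sqrt NM(0)$, and then $v=y[t-1]$:
$$
\|z[t]\|_*\le\tfrac{1+\theta}2\|z[t-1]\|_*+\tfrac{1-\theta}2B, \tag{B.1}
$$
$$
\|z[t]-y[t]\|_*\le\theta\|z[t-1]-y[t-1]\|_*+\delta\|z[t-1]\|_*. \tag{B.2}
$$
Applying (2) to each in turn yields
$$
\limsup_{t\to\infty}\|z[t]\|_*\le B,\qquad
\limsup_{t\to\infty}\|z[t]-y[t]\|_*\le\frac{\delta B}{1-\theta}. \tag{B.3}
$$
For $1\le k\le K$, (8) gives
$$
\bar x[t_k]-\mathbf ps[t+1]=(\mathbf W^{k-1}-\mathbf P)z[t]+\mathbf P(z[t]-y[t]). \tag{B.4}
$$
By (1) and (B.3), the norm of (B.4) has upper limit at most $cr^{k-1}B+\|\mathbf P\|\delta B/(1-\theta)$. Since $\delta\le\alpha Lc\,r^{k-1}$, this proves (7) with
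$$
D:=cB\Big(1+\frac{\alpha L\|\mathbf P\|}{1-\theta}\Big).
$$

Finally, choose an integer $K^{\min}\ge K_0$ with $Dr^{K^{\min}}\le\epsilon/2$. For $K>K^{\min}$,
$$
Dr^{k-1}=\frac{Dr^{K-1}}{r^{K-k}}\le\frac{\epsilon}{2\,r^{K-k}}. \tag{B.5}
$$
The case $k=K$ gives (5). The cases $k<K$ give (6), because $r\ge|\lambda_N|$. ∎

## Appendix C. Proof of Corollary 1

Enlarge $B$ so that $\|F(0,\bar x)\|_*\le B$ on $C^N$, and define $D$ and $K^{\min}$ from this $B$ as above. Set $y[0]:=z[0]$. The choice of $s[1]$ gives $\mathbf Py[0]=\mathbf ps[1]$, so (8), (9), (B.1), and (B.2) remain valid.

The bounds $\|z[t]\|_*\le B$ and $\|z[t]-y[t]\|_*\le\delta B/(1-\theta)$ hold at $t=0$. By (B.1), (B.2), and induction, they hold for all $t\ge0$. Hence the norm of (B.4) is at most $Dr^{k-1}$ for all $t\ge0$ and $1\le k\le K$, and (B.5) gives both assertions. ∎
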